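# Ill-Conditioning and Subspace Structure in the Hessian of a General Barrier Function

Claude

*Autonomous unpublished manuscript*

## Abstract

M. H. Wright showed that the Hessian of the logarithmic barrier function is ill-conditioned in a region near a nondegenerate solution of a nonlinear program, and she described its invariant subspaces. We extend these results to general barriers, meaning $C^2$ functions that tend to infinity at the boundary. If there are at least two variables and the active gradients form a nonempty independent set, every barrier meets Wright's lower bound at some points arbitrarily near the solution. We then consider barriers whose linearly perturbed subproblems have unique nondegenerate minimizers. Near any strict local solution that is not sharp and has a nonzero objective gradient, the eigenvalues split, in a weighted mean over the perturbations, into a large group and a bounded group whose sizes do not depend on the barrier. This requires no constraint qualification, strict complementarity or second-order condition. Under Wright's assumptions, we find the best asymptotic constant in the trade-off between accuracy and conditioning, and the best exponent in the mean subspace estimate. Such conclusions can fail at individual points. Under independence and Robinson's condition, we prove pointwise estimates for self-concordant barriers composed with smooth maps.

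## 1. Introduction

### 1.1. Background

The subproblems of a barrier method become harder to solve as their minimizers approach the solution. Lootsma [Loot69] and Murray [Mur71] traced this to the Hessians along the trajectory of minimizers. Wright [Wr92] extended the analysis of the logarithmic barrier to a whole region. Under the standard conditions listed below, her Theorem 3.1 bounds the condition number from below by a multiple of the reciprocal of the smallest active constraint value. Her Theorems 3.2 and 3.3 treat points where the active constraints have the order of the barrier parameter $\mu$. There, the invariant subspace of the bounded eigenvalues is within $O(\mu)$ of the null space of the active Jacobian, and those eigenvalues are close to the eigenvalues of a reduced Hessian.

Later work covers primal-dual matrices and rounding error [Wr98], dependent active gradients [SWr01, WO02], and condensed systems with equality constraints [PSMSA24]. These analyses use the explicit form of the matrix. For self-concordant barriers on convex sets, the Hessian is controlled by the geometry of the domain [NN94]. This fact has been used to study conditioning [Pe02, XF24] and to compare such barriers with the logarithm [AGV22]. A related trade-off between accuracy and largest curvature is known for smoothings of sublinear functions and convex cones [SG25].

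We ask whether some other barrier, perhaps nonseparable, nonconvex or designed for the given objective, can escape the phenomenon. We know of no earlier result in this generality. The answer depends on Wright's distinction between a trajectory and a region: a barrier can be well conditioned along a trajectory, but not throughout the region around it.

### 1.2. Notation and assumptions

The problem is

$$\underset{x\in\mathcal R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_j(x)\ge0,\quad j=1,\dots,m,\tag{1.1}$$

with smooth $f$ and $c_j$. Their gradients are $g$ and $a_j$, and their Hessians are $H$ and $H_j$. Let $\mathcal S=\{x:c(x)>0\}$. Throughout, $x^*$ is a strict local minimizer of $f$ on $\operatorname{cl}\mathcal S$, and $g^*=g(x^*)$.

The set $\mathcal A$ indexes the $\hat m$ constraints that vanish at $x^*$. Their Jacobian is $\hat A(x)$, and their smallest and largest values are $c_{\min}(x)$ and $c_{\max}(x)$. The columns of $Z(x)$ and $Y(x)$ are orthonormal bases for the null space of $\hat A(x)$ and its orthogonal complement.

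We fix a small closed ball $N$ centered at $x^*$, such that $x^*$ is the only minimizer of $f$ on $F=N\cap\operatorname{cl}\mathcal S$ and the other constraints are positive on $N$. Any independence or nonvanishing assumed of the active gradients at $x^*$ is taken to persist on $N$.

The *standard conditions* are those of [Wr92, Theorem 3.1]:

(i) $g^*=\sum_j\lambda_j^*a_j(x^*)$, where $\lambda_j^*>0$ for $j\in\mathcal A$ and $\lambda_j^*=0$ otherwise;

(ii) $\hat A(x^*)$ has full row rank;

(iii) $Z^{*T}W^*Z^*$ has smallest eigenvalue $\nu>0$, where $Z^*=Z(x^*)$ and $W^*=H(x^*)-\sum_j\lambda_j^*H_j(x^*)$;

(iv) $0<\hat m<n$.

The minimizer is *sharp* if $f(x)-f(x^*)\ge\kappa\|x-x^*\|$ on $F$ for some $\kappa>0$. Much of our analysis needs only the following condition:

**(W)** $g^*\ne0$, and $x^*$ is not sharp.

The standard conditions imply (W), because $f$ grows only quadratically along the manifold on which the active constraints vanish.

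**Definition 1.1.** *A* barrier *is a $C^2$ function $\phi$, defined on the part of $\mathcal S$ in a neighborhood of $N$, that tends to $+\infty$ at every boundary point of $\mathcal S$ in $N$.*

We add a constant so that $\phi\ge0$ on $\mathcal S\cap N$, and put $B(x,\mu)=f(x)+\mu\phi(x)$. The gradient and Hessian of $B$ are $g_B$ and $H_B$. The eigenvalues of $H_B$ are $\xi_1\ge\dots\ge\xi_n$. A singular matrix has condition number $\infty$.

**Definition 1.2.** *A barrier is* regular *if, for all sufficiently small $\mu>0$ and $v\in\mathcal R^n$, the function $B(x,\mu)-v^Tx$ has a unique minimizer $x(\mu,v)$ on $\mathcal S\cap N$, and $H_B$ is nonsingular there.*

We call $v$ a *tilt*, as in [PR98]. If $f$ and $\mathcal S\cap N$ are convex, every barrier with a positive definite Hessian is regular. The logarithmic barrier is regular under the standard conditions (Example 1).

Norms are Euclidean, and $O$, $\Omega$, $\Theta$ have their usual meanings. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

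### 1.3. Outline of the paper

Section 2 prepares integral estimates for Hessians of convex functions. Section 3.1 assumes independent active gradients. It proves Wright's bound at some points for every barrier (Theorem 3.1), and gives estimates at all nearby points for composite self-concordant barriers (Theorem 3.2).

Section 3.2 contains the main results, which hold for regular barriers under (W). Theorem 3.3 bounds the worst condition number over a ball of tilts. Theorems 3.4 and 3.5 describe the eigenvalues and invariant subspaces in the mean. Section 3.3 shows that the constant and the exponent obtained under the standard conditions are optimal, that exceptional points occur, and that sharp minimizers must be excluded.

## 2. Results on Hessians of Convex Functions

Let $M$ be positive semidefinite, with eigenvalues $\tau_1\ge\dots\ge\tau_n$. Write $\sigma_l$ for their $l$th elementary symmetric function and $p_l=\tau_1\cdots\tau_l$, with $\sigma_0=p_0=1$. Let $P_l$ be the orthogonal projector onto the span of the first $l$ eigenvectors.

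The *Newton tensor* $T_l=\sum_{i=0}^l(-1)^i\sigma_{l-i}M^i$ is the derivative of $\sigma_{l+1}$ with respect to $M$. Its $i$th eigenvalue is the $l$th symmetric function of the $\tau$'s with $\tau_i$ omitted. Hence

$$p_l\le\sigma_l\le2^np_l,\qquad 0\preceq T_l\preceq\sigma_lI,\qquad p_lP_l\preceq T_{l-1}M\preceq\sigma_lI.\tag{2.1}$$

Let $V=\{v:\|v\|\le r\}$. Fix a smooth, nonnegative, radially nonincreasing function $\chi_1$ of integral one that is positive exactly on the open unit ball, and set $\chi(v)=r^{-n}\chi_1(v/r)$. Let $\mathcal U$ be the class of functions $u$ that are convex and $C^2$ near $V$ and satisfy $\nabla u(V)\subset N$. For $u\in\mathcal U$ we take $M=\nabla^2u$ and define

$$I_l(u)=\int\chi\,\sigma_l\,dv.$$

Constants in this section do not depend on $u$.

Reilly [Re73] showed that the rows of $T_l(\nabla^2u)$ are divergence free when $u$ is smooth. Mollification then gives the following form of his result, in which $Dw$ is the Jacobian of $w$.

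**Lemma 2.1.** *If $u\in\mathcal U$ and $w$ is a Lipschitz vector field that vanishes outside $V$, then $\int\operatorname{tr}(T_l\,Dw)\,dv=0$.*

The next lemma belongs to the theory of Hessian measures [TW99]. We include its short proof.

**Lemma 2.2.** *For $u,\tilde u\in\mathcal U$ and $0\le l\le n$,*

$$\int_V\sigma_l\,dv\le C\qquad\text{and}\qquad|I_l(u)-I_l(\tilde u)|\le C\operatorname{osc}_V(u-\tilde u),$$

*where* osc *is the maximum minus the minimum.*

**Proof.** The map $v\mapsto v+\nabla u(v)$ is injective and sends $V$ into $V+N$. Its Jacobian determinant is $\sum_l\sigma_l$, which gives the first bound.

For the second, let $l\ge1$ and $h=u-\tilde u$, shifted by a constant so that $|h|\le\operatorname{osc}_Vh$. Apply Lemma 2.1 to $\tilde u+th\in\mathcal U$ with $w=\chi\nabla h-h\nabla\chi$. Since $T_{l-1}$ is symmetric,

$$\frac{d}{dt}I_l(\tilde u+th)=\int\chi\operatorname{tr}(T_{l-1}\nabla^2h)\,dv=\int h\operatorname{tr}(T_{l-1}\nabla^2\chi)\,dv.$$

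Use (2.1) and the first bound, and integrate over $0\le t\le1$. $\square$

The following inequality takes the place of an explicit formula for the barrier Hessian.

**Lemma 2.3.** *Let $u\in\mathcal U$, write $x=\nabla u(v)$, and suppose that $c_j(x)\ge0$ for all $v\in V$. For every $t>0$ and $1\le l\le n$,*

$$\int_{\{c_j(x)\le t\}}\chi\;a_j(x)^TT_{l-1}M\,a_j(x)\,dv\le Ct.\tag{2.2}$$

**Proof.** Let $\psi=\min\{c_j(x),t\}$. Almost everywhere, its gradient with respect to $v$ is $Ma_j$ on $\{c_j\le t\}$ and zero elsewhere. Lemma 2.1 with $w=\chi\psi a_j$ shows that the integral in (2.2) equals

$$-\int\psi\,\big[\nabla\chi^TT_{l-1}a_j+\chi\operatorname{tr}(H_jMT_{l-1})\big]\,dv.$$

We have $0\le\psi\le t$, and by (2.1) the bracket is at most $C(\sigma_{l-1}+\sigma_l)$ in magnitude. Lemma 2.2 completes the proof. $\square$

Finally, we quote [Ne04, Theorems 4.1.5, 4.2.4 and 4.2.5].

**Lemma 2.4.** *Let $\Phi$ be a $\vartheta$-self-concordant barrier for an open convex set $\mathcal D$. For $y\in\mathcal D$, put $\|h\|_y^2=h^T\nabla^2\Phi(y)h$. Then:*

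1. *$\|h\|_y<1$ implies $y+h\in\mathcal D$;*
2. *$y+h\in\mathcal D$ implies $\nabla\Phi(y)^Th\le\vartheta$;*
3. *$y+h\in\mathcal D$ and $\nabla\Phi(y)^Th\ge0$ imply $\|h\|_y\le\vartheta+2\sqrt\vartheta$.*

## 3. Properties of the Barrier Hessian

### 3.1. Near the solution

Our first theorem asks nothing of $\phi$ beyond Definition 1.1. Its proof combines two familiar devices from differential inequalities: touching from below, and testing against the adjoint operator.

**Theorem 3.1.** *Assume $n\ge2$, $\hat m\ge1$ and (ii). Let $\alpha,L>0$ satisfy $\|a_j\|\ge\alpha$ and $\|H_j\|\le L$ near $x^*$ for $j\in\mathcal A$. Then, for every barrier and every $\mu>0$,*

$$\limsup_{x\to x^*,\ x\in\mathcal S}\ c_{\min}(x)\operatorname{cond}H_B(x,\mu)\ \ge\ \frac{\alpha^2}{16L}.$$

**Proof.** Suppose instead that $c_{\min}\operatorname{cond}H_B\le\alpha^2/(16L)$ near $x^*$. By (ii), there is a boundary point $\bar x$, as close to $x^*$ as we wish, at which exactly one constraint $c_j$ vanishes. We work in a small neighborhood of $\bar x$ whose intersection with $\mathcal S$ is connected and on which $c_{\min}=c_j$. We may assume $B\ge0$ there.

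We first show that $H_B$ is positive definite. Minimize $B+R(\sqrt{c_j}+\|x-\bar x\|^2)$ over the part of $\mathcal S$ in a small closed ball about $\bar x$. As $R\to\infty$, the minimizers tend to $\bar x$ and so become interior. At such a minimizer, for large $R$,

$$H_B\succeq R\Big(\frac{a_ja_j^T}{4c_j^{3/2}}-\frac{H_j}{2\sqrt{c_j}}-2I\Big),\quad\text{so that}\quad \xi_1\ge\frac{R\alpha^2}{8c_j^{3/2}},\quad \xi_n\ge-\frac{RL}{\sqrt{c_j}}.$$

If $\xi_n\le0$, then $c_j\operatorname{cond}H_B\ge\alpha^2/(8L)$, contrary to our supposition. Thus $H_B$ is positive definite at one point. Being nonsingular, it is positive definite on the whole connected set.

Let $e_\perp=a_j(\bar x)/\|a_j(\bar x)\|$, and let $e_\parallel$ be a unit vector orthogonal to it. In the plane of these vectors the boundary is a curve $\bar x+se_\parallel+h(s)e_\perp$, with $h(0)=h'(0)=0$ and $|h''(0)|\le L/\alpha$. For $t>0$ define

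$$U(s,t)=B\big(\bar x+se_\parallel+(h(s)+t)e_\perp,\ \mu\big).$$

Then $0<U_{tt}\le\xi_1$ and $U_{ss}-h''U_t\ge\xi_n$. Near the origin we also have $c_j\ge\alpha t/2$. With $\zeta=\alpha/(8L)$, it follows that

$$\zeta(U_{ss}-h''U_t)-tU_{tt}\ge0\qquad\text{and}\qquad\zeta|h''|\le\tfrac12.\tag{3.1}$$

Take a small $\rho>0$ with $32\zeta\rho^2\le1$. For $0<t\le\rho^4$ let $y=\max\{\rho^2+\sqrt t-s^2,0\}$ and $\Psi=y^3$. On the support of $\Psi$ we have $s^2\le2\rho^2$. Differentiation gives

$$\Psi_{ss}\le24s^2y,\qquad\Psi_t=\frac{3y^2}{2\sqrt t},\qquad(t\Psi)_{tt}=\frac{9y^2}{4\sqrt t}+\frac{3y}{2},$$

and hence $\zeta\Psi_{ss}+\zeta h''\Psi_t-(t\Psi)_{tt}\le0$.

Multiply the first inequality of (3.1) by $\Psi$ and integrate by parts over $t_0\le t\le\rho^4$. Since $U\ge0$, we obtain

$$0\le C+\int\big[t\Psi U_t-(\Psi+t\Psi_t-\zeta h''\Psi)U\big]_{t=t_0}\,ds,$$

where $C$ collects the terms at $t=\rho^4$. Convexity in $t$ bounds $U_t(s,t_0)$ from above. The right-hand side is therefore at most $C-\frac12\int\Psi U\,ds$, evaluated at $t_0$. This tends to $-\infty$ as $t_0\to0$, a contradiction. $\square$

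The upper limit cannot be replaced by a lower limit (Example 2). Estimates at every point do hold for the following class.

We call $\phi$ *composite self-concordant* if $\phi=\Phi\circ G$, where $\Phi$ is as in Lemma 2.4, $G$ is smooth, $\mathcal S=G^{-1}(\mathcal D)$ near $x^*$, and Robinson's condition holds:

$$G(x^*)+G'(x^*)p\in\mathcal D\quad\text{for some }p.$$

Under (ii), the logarithmic barrier is included by taking $G=c$. Every self-concordant barrier for a convex $\mathcal S$ is included by taking $G(x)=x$. In the rest of this subsection, constants may depend on $\Phi$ and $G$. The argument adapts the ellipsoidal approximation of [NN94] to curved constraints.

**Lemma 3.1.** *Let $\hat m\ge1$ and let $\phi$ be composite self-concordant. Uniformly for $x\in\mathcal S$ near $x^*$, we have $\|\nabla\Phi(G(x))\|\le C/c_{\min}$, and the following norms are equivalent:*

$$|h|_1^2=\|G'(x)h\|_{G(x)}^2+\frac{\|h\|^2}{c_{\min}},\qquad |h|_2^2=\sum_{j\in\mathcal A}\frac{(a_j^Th)^2}{c_j^2}+\frac{\|h\|^2}{c_{\min}}.$$

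**Proof.** For all $x'$ near $x^*$, the set $\mathcal D$ contains a ball of fixed radius $\rho$ about $G(x')+G'(x')p$. Let $t$ be a small fixed multiple of $c_{\min}(x)$, so that $x'=x-tp\in\mathcal S$. By convexity, $\mathcal D$ contains the ball of radius $t\rho$ about $G(x')+tG'(x')p=G(x)+O(t^2)$. It thus contains a ball of radius $\kappa c_{\min}$ about $G(x)$. Part 2 of Lemma 2.4 now gives the gradient bound.

Write $G(x\pm h)=G(x)\pm G'h+R_\pm$, where $R_\pm=O(\|h\|^2)$. If either norm of $h$ equals a sufficiently small constant $\eta_0$, then $\|h\|^2\le\eta_0^2c_{\min}$. Hence $G(x)+2R_\pm$ and $G(x)-R_\pm$ lie in $\mathcal D$.

Suppose that $|h|_1=\eta_0$. Part 1 of Lemma 2.4 gives $G(x)\pm2G'h\in\mathcal D$. Averaging with $G(x)+2R_\pm$ shows that $x\pm h\in\mathcal S$. Therefore $|a_j^Th|\le c_j+O(\|h\|^2)\le2c_j$, and $|h|_2\le C$.

Suppose that $|h|_2=\eta_0$. Taylor's theorem gives $x\pm h\in\mathcal S$. Averaging $G(x\pm h)$ with $G(x)-R_\pm$ shows that $G(x)\pm\frac12G'h\in\mathcal D$. Part 3 of Lemma 2.4 applies to one of the two signs and yields $|h|_1\le C$. Homogeneity finishes the proof. $\square$

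**Theorem 3.2.** *Assume (ii) and (iv), and let $\phi$ be composite self-concordant. Let $c_{(1)}\le\dots\le c_{(\hat m)}$ be the active constraint values, and put $\beta=1+\mu/c_{\min}$. For every $x\in\mathcal S$ near $x^*$ and every $\mu>0$,*

$$\frac{\kappa\mu}{c_{(i)}^2}-C\beta\le\xi_i\le\frac{C\mu}{c_{(i)}^2}+C\beta\quad(i\le\hat m),\qquad|\xi_i|\le C\beta\quad(i>\hat m).$$

*If the columns of $\tilde Z$ are orthonormal eigenvectors for $\xi_{\hat m+1},\dots,\xi_n$, then*

$$\operatorname{cond}H_B\ge\frac{\kappa\mu}{c_{\min}(\mu+c_{\min})}\qquad\text{and}\qquad\|Y^T\tilde Z\|^2\le Cc_{\max}^2\Big(\frac1\mu+\frac1{c_{\min}}\Big).\tag{3.2}$$

**Proof.** We have $H_B=H+\mu\sum_i\partial_i\Phi\,\nabla^2G_i+\mu G'^T\nabla^2\Phi\,G'$. Put $Q=\mu\sum_{j\in\mathcal A}a_ja_j^T/c_j^2$. By Lemma 3.1, the matrix $H'=H_B+C_0\beta I$ satisfies

$$\kappa Q\preceq H'\preceq C(Q+\beta I)$$

for a suitable constant $C_0$. By (ii), $Q$ has rank $\hat m$ and its nonzero eigenvalues are $\Theta(\mu/c_{(i)}^2)$. This proves the eigenvalue bounds.

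Those bounds give $\operatorname{cond}H_B\ge\kappa\mu/(\beta c_{\min}^2)-C$. Since also $\operatorname{cond}H_B\ge1$, the first part of (3.2) follows.

Let $\tilde Y$ contain the first $\hat m$ eigenvectors. For a unit vector $z$ in the null space of $\hat A$,

$$\kappa\mu\,c_{\max}^{-2}\|\tilde Y^Tz\|^2\le z^TH'z\le C\beta.$$

The second part follows because $\|\tilde Y^TZ\|=\|Y^T\tilde Z\|$. $\square$

The quantity $\|Y^T\tilde Z\|$ is the sine of the largest angle between range$(\tilde Z)$ and null$(\hat A)$. It is $O(\sqrt\mu)$ when all active constraints are $\Theta(\mu)$. Wright's stronger estimate $O(\mu)$ does not extend to this class (Example 3).

When $c_{\min}=O(\mu)$, (3.2) gives her bound $\operatorname{cond}H_B=\Omega(1/c_{\min})$. Some such restriction is necessary even for the logarithm. It enters her proof through relation (3.14) of [Wr92], but does not follow from the stated hypothesis $\mu=O(\delta)$, where $\delta$ bounds $\|x-x^*\|$. For example, $f=\frac12\|x\|^2+x_2$, $c=x_2$, $x=(0,\delta)$ and $\mu=\delta^3$ give $H_B=\operatorname{diag}(1,1+\delta)$.

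### 3.2. Not close to the boundary

The points found in Theorem 3.1 may be much nearer the boundary than any iterate of an algorithm. We now restrict attention to the points $x(\mu,v)$ with $v\in V$. They satisfy $\|g_B\|\le r$, the usual test for terminating a subproblem. For the logarithmic barrier under the standard conditions, their active constraint values are $\Theta(\mu)$.

Throughout this subsection, **(W) holds, $\phi$ is regular, and $r$ is fixed and sufficiently small**. How small $r$ and $\mu$ must be may depend on $\phi$. The constants $C$ and $\kappa$ depend only on the problem, $N$ and $\chi$.

Define the convex functions

$$u_\mu(v)=\max_{x\in\mathcal S\cap N}\big(v^Tx-B(x,\mu)\big),\qquad u_0(v)=\max_{x\in F}\big(v^Tx-f(x)\big).$$

Let $X(v)$ be the set of maximizers for $u_0(v)$. It shrinks to $x^*$ as $v\to0$.

Under the standard conditions, the sensitivity theorem [Fi76] shows that, for small $v$, $X(v)$ is a single point $x(0,v)$ that depends smoothly on $v$ and has active set $\mathcal A$. Differentiating the optimality conditions shows that $\nabla^2u_0$ has constant rank $n-\hat m$, and that

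$$\nabla^2u_0(0)=Z^*(Z^{*T}W^*Z^*)^{-1}Z^{*T}.\tag{3.3}$$

From now on, functions of $x$ are evaluated at $x(\mu,v)$. The objective error in the tilted problem is $\pi(\mu,v)=f(x)-v^Tx+u_0(v)\ge0$. We measure accuracy by

$$\theta(\mu)=\max_Vc_{\min},\qquad\bar\theta(\mu)=\max_Vc_{\max},\qquad\epsilon(\mu)=\max_V\pi,\qquad\omega(\mu)=\operatorname{osc}_V(u_0-u_\mu).$$

For the logarithmic barrier under the standard conditions, all four are $O(\mu)$. We also put

$$q=g(x)-v,\qquad b(r)=\min\{\|g(x)-v\|:\ v\in V,\ x\in X(v)\}.$$

Then $b(r)\to\|g^*\|>0$ as $r\to0$.

**Lemma 3.2.** *For small $\mu$, we have $u_\mu\in\mathcal U$, with gradient $x(\mu,v)$ and Hessian $M=H_B^{-1}\succ0$. As $\mu\to0$, uniformly on $V$,*

$$u_\mu\to u_0,\qquad\pi\to0,\qquad\|q\|\ge b(r)-o(1),\qquad c_{\min}\to0,\qquad\phi\to\infty.$$

*The mean error $\Pi(\mu)=\int\chi\pi\,dv$ satisfies*

$$\mu\Pi'(\mu)=\int\chi\,q^TMq\,dv\qquad\text{and}\qquad\int_0\frac{\Pi(\mu)}{\mu^2}\,d\mu=\infty.\tag{3.4}$$

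**Proof.** Points of $X(v)$ are interior to $N$, and so are limits of points of $\mathcal S\cap N$. Since $\phi\ge0$, it follows that $u_\mu\uparrow u_0$. The convergence is uniform because these functions have a common Lipschitz constant.

The identity $u_0-u_\mu=\pi+\mu\phi$ gives $\pi\to0$. Hence every limit point $(v,x)$ of the pairs $(v,x(\mu,v))$ has $x\in X(v)$. Such an $x$ lies on the boundary of $\mathcal S$, because $g(x)\ne v$. This proves the remaining limits.

For small $\mu$ the minimizer is interior to $N$, so that $g_B=v$ and $H_B\succ0$. The minimizer is continuous in $(\mu,v)$ by uniqueness, and hence $C^1$ by the implicit function theorem. Since $q=-\mu\nabla\phi$,

$$D_vx=M,\qquad\mu\,\partial_\mu x=Mq,\qquad\nabla u_\mu=x,\qquad\partial_\mu u_\mu=-\phi.$$

Thus $\mu\,\partial_\mu\pi=q^TMq$, which is the first relation in (3.4). The second follows from

$$\partial_\mu\frac{u_0-u_\mu}{\mu}=-\frac{\pi}{\mu^2}\qquad\text{and}\qquad\frac{u_0-u_\mu}{\mu}\ge\phi\to\infty.\qquad\square$$

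By Lemma 2.2, $I_l(u)$ has a limit $I_l^*\ge0$ as $u\in\mathcal U$ tends uniformly to $u_0$. It can be computed from mollifications of $u_0$, so it does not depend on the barrier. Moreover,

$$|I_l(u_\mu)-I_l^*|\le C\omega(\mu).\tag{3.5}$$

Let $k$ be the largest $l$ for which $I_l^*>0$, and let $M_0=\int u_0\nabla^2\chi\,dv$. The integer $k$ will replace the dimension of the null space of $\hat A$ in degenerate problems.

**Lemma 3.3.** *We have $\int\chi M\,dv\to M_0\ne0$ and $1\le k\le n-1$. The integer $k$ is the same for all small $r$. Under the standard conditions, $k=n-\hat m$.*

**Proof.** The limit follows from two integrations by parts. The distributional Hessian of $u_0$ is a positive semidefinite measure, and $\chi>0$ inside $V$. Hence $M_0=0$ would make $u_0$ affine on $V$.

In that case $u_0(v)=v^Tx^*-f(x^*)$ on $V$, since $u_0$ majorizes this function and agrees with it at $v=0$. Maximizing over $v$ would give $f(x)-f(x^*)\ge r\|x-x^*\|$ on $F$, contrary to (W). So $I_1^*=\operatorname{tr}M_0>0$.

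The map $v\mapsto x(\mu,v)$ is injective, so $I_n(u_\mu)\le C\operatorname{vol}x(\mu,V)$. For any $R$, the set $x(\mu,V)$ eventually lies in $\{x\in\mathcal S\cap N:\phi\ge R\}$. The volume of the latter set tends to zero as $R\to\infty$. Hence $I_n^*=0$.

Each $r^nI_l^*$ is nondecreasing in $r$. So is $k$, which is therefore constant for small $r$. Under the standard conditions, $I_l^*=\int\chi\,\sigma_l(\nabla^2u_0)\,dv$, and $\nabla^2u_0$ has rank $n-\hat m$. $\square$

**Theorem 3.3.** *(Condition number.) Assume (W), let $\phi$ be regular, and put $K(\mu)=\max_V\operatorname{cond}H_B$.*

1. *If no active gradient vanishes at $x^*$, then $K(\mu)\ge\kappa/\theta(\mu)$ for every sufficiently small $\mu$.*
2. *With no assumption on the constraint gradients,*
$$\limsup_{\mu\to0}\ \epsilon(\mu)K(\mu)\ \ge\ \gamma(r):=b(r)^2\|M_0\|>0.$$
3. *Under the standard conditions, $\gamma(r)\to\gamma^*:=\|g^*\|^2/\nu$ as $r\to0$.*

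**Proof.** The eigenvalues of $M$ satisfy $\tau_n\ge\tau_1/K$. By Lemma 3.3,

$$\int\chi\tau_n\,dv\ \ge\ \frac1{K(\mu)}\Big\|\int\chi M\,dv\Big\|=\frac{\|M_0\|+o(1)}{K(\mu)}.\tag{3.6}$$

For each $v$, some $j\in\mathcal A$ has $c_j\le\theta(\mu)$. Under the hypothesis of part 1, $a_j^TMa_j\ge\kappa\tau_n$. Summing (2.2) over $j\in\mathcal A$, with $l=1$ and $t=\theta(\mu)$, gives $\int\chi\tau_n\,dv\le C\theta(\mu)$. Together with (3.6), this proves part 1.

Relations (3.4) and (3.6) give $\mu\Pi'\ge(\gamma(r)-o(1))/K$. If part 2 were false, there would be an $\eta>0$ such that

$$\mu\Pi'\ge(1+\eta)\epsilon\ge(1+\eta)\Pi$$

for all small $\mu$. Then $\Pi=O(\mu^{1+\eta})$, contradicting the divergence in (3.4).

Part 3 follows from (3.3), since $M_0\to\nabla^2u_0(0)$. $\square$

One consequence is that the result of Lootsma and Murray holds, along a sequence of values of $\mu$, for generic tilts.

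**Corollary 3.1.** *Assume the standard conditions, let $\phi$ be regular, and let $0<\gamma'<\gamma^*$. For small $r$, all $v\in V$ outside a set of first Baire category satisfy*

$$\limsup_{\mu\to0}\ \epsilon(\mu)\operatorname{cond}H_B(x(\mu,v),\mu)\ge\gamma'.$$

**Proof.** For $v_0$ interior to $V$, the problem tilted by $v_0$ satisfies the standard conditions, $\phi$ is regular for it, and its constant $\gamma^*$ exceeds $\gamma'$. Apply Theorem 3.3 to that problem with arbitrarily small balls of tilts. For each integer $i$, the set of $v$ with $\epsilon(\mu)\operatorname{cond}H_B>\gamma'$ for some $\mu<1/i$ is then dense in $V$. It is also open, and we intersect these sets. $\square$

To describe the structure of the ill-conditioning, let $\mathrm E$ denote the mean over $v\in V$ with respect to the probability density proportional to

$$\chi\,p_k=\frac{\chi}{\xi_{n-k+1}\cdots\xi_n}.$$

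This weight depends on the barrier. For the logarithmic barrier under the standard conditions it is comparable to $\chi$, because $M\to\nabla^2u_0$ uniformly (Example 1).

**Theorem 3.4.** *(Eigenvalues and invariant subspaces.) Assume (W) and let $\phi$ be regular. Let the columns of $\tilde Z$ be orthonormal eigenvectors, chosen measurably, for the $k$ smallest eigenvalues of $H_B$. For every sufficiently small $\mu$,*

$$\mathrm E\,[\xi_{n-k+1}]\le C,\qquad\mathrm E\,[1/\xi_{n-k}]\le C\omega(\mu),\tag{3.7}$$

*where $\omega(\mu)\to0$. For every $j$ and every $t>0$,*

$$\mathrm E\,\big[\mathbf 1_{\{c_j\le t\}}\|\tilde Z^Ta_j\|^2\big]\le Ct.\tag{3.8}$$

*Under the standard conditions, $k=n-\hat m$, $\bar\theta(\mu)\to0$, and*

$$\mathrm E\,[1/\xi_{\hat m}]\le C\bar\theta(\mu),\qquad\mathrm E\,\|Y^T\tilde Z\|^2\le C\bar\theta(\mu).\tag{3.9}$$

**Proof.** Let $J=\int\chi p_k\,dv$. By (2.1) and (3.5), $J\ge2^{-n-1}I_k^*$ for small $\mu$. Since $\tau_i=1/\xi_{n+1-i}$,

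$$\mathrm E\,[\xi_{n-k+1}]=\frac1J\int\chi p_{k-1}\,dv,\qquad\mathrm E\,[1/\xi_{n-k}]=\frac1J\int\chi p_{k+1}\,dv.$$

The first integral is bounded by Lemma 2.2. The second is at most $I_{k+1}(u_\mu)$, which is at most $C\omega(\mu)$ because $I_{k+1}^*=0$. This proves (3.7).

By (2.1), $a_j^TT_{k-1}Ma_j\ge p_k\|\tilde Z^Ta_j\|^2$. Hence (3.8) is a consequence of Lemma 2.3 with $l=k$.

Now assume the standard conditions. All constraints in $\mathcal A$ vanish on $X(v)$, so $\bar\theta\to0$. Let $\alpha>0$ be a lower bound on $N$ for the singular values of $\hat A$. Then

$$\sum_{j\in\mathcal A}\|\tilde Z^Ta_j\|^2=\|\hat A\tilde Z\|_F^2\ge\alpha^2\|Y^T\tilde Z\|^2.$$

Taking $t=\bar\theta(\mu)$ in (3.8) gives the second bound in (3.9).

The ranges of $P_{k+1}$ and $\hat A^T$ have dimensions $k+1$ and $n-k$, so they share a unit vector $y$. Therefore

$$\sum_{j\in\mathcal A}a_j^TT_kMa_j\ \ge\ p_{k+1}\|\hat Ay\|^2\ \ge\ \alpha^2p_{k+1}.$$

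Lemma 2.3 with $l=k+1$ and $t=\bar\theta(\mu)$ yields $\int\chi p_{k+1}\,dv\le C\bar\theta(\mu)$, which is the first bound. $\square$

Markov's inequality puts this in a form close to Wright's. Under the standard conditions, for every $R>0$, the inequalities

$$\xi_{\hat m}\ge\frac1{R\bar\theta},\qquad\xi_{\hat m+1}\le R,\qquad\|Y^T\tilde Z\|\le\sqrt{R\bar\theta}$$

hold simultaneously outside a set of tilts of probability at most $C/R$. The constant is the same for all regular barriers.

The mean characteristic polynomial of the small eigenvalues also has a limit that does not depend on the barrier.

**Theorem 3.5.** *(The small eigenvalues.) Assume (W) and let $\phi$ be regular. For every real $z$,*

$$\lim_{\mu\to0}\ \mathrm E\prod_{i=n-k+1}^{n}(z+\xi_i)=\frac1{I_k^*}\sum_{l=0}^kI_l^*z^l.$$

*Under the standard conditions, the right-hand side tends to $\det(zI+Z^{*T}W^*Z^*)$ as $r\to0$.*

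**Proof.** Let $\sigma_l'$ be the $l$th symmetric function of $\tau_1,\dots,\tau_k$. The mean in question equals

$$\sum_{l=0}^kz^l\int\chi\sigma_l'\,dv\Big/\int\chi\sigma_k'\,dv.$$

For $1\le l\le k$ and any $t>0$, separating the cases $\tau_{k+1}\le t$ and $\tau_{k+1}>t$ gives

$$0\le\sigma_l-\sigma_l'\le2^np_{l-1}\tau_{k+1}\le2^n\big(t\,p_{l-1}+t^{\,l-1-k}p_{k+1}\big).$$

Integrate against $\chi$, let $\mu\to0$, and then let $t\to0$. This shows that $\int\chi\sigma_l'\,dv\to I_l^*$. The last assertion follows from (3.3). $\square$

### 3.3. Examples

**Example 1. The constant $\gamma^*$ is optimal for every problem satisfying the standard conditions.** For $0<\eta\le1$, let

$$\phi_\eta=-(1-\eta)\ln(\lambda^{*T}c)-\frac\eta{\hat m}\sum_{j=1}^m\ln c_j.$$

The choice $\eta=1$ is the logarithmic barrier, up to a factor. With $s_j=\lambda_j^*c_j/\mu$ for $j\in\mathcal A$, a minimizer satisfies $g-v=\sum_jd_ja_j$, where

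$$d_j=\lambda_j^*\Big(\frac{1-\eta}{\sum_is_i}+\frac\eta{\hat ms_j}\Big)\quad(j\in\mathcal A),\qquad d_j=\frac{\eta\mu}{\hat mc_j}\quad(j\notin\mathcal A).$$

As $(\mu,v)\to0$, the minimizers tend to $x^*$, and $d\to\lambda^*$ by (ii). The map $s\mapsto(d_j/\lambda_j^*)_{j\in\mathcal A}$ is the negative gradient of a function with positive definite Hessian on the positive orthant. It is thus a diffeomorphism onto its image, and it takes the point $s_j=1/\hat m$ to the vector of ones. So $s$ is a smooth function of the active part $\hat d$ of $d$ near $\hat\lambda^*$.

Consider the equations $g-v=\sum_jd_ja_j$ and $\lambda_j^*c_j=\mu s_j(\hat d)$ in the unknowns $(x,\hat d)$. At $(\mu,v)=0$ their Jacobian is, up to scaling, the nonsingular Karush–Kuhn–Tucker matrix. The minimizer is therefore unique, and smooth in $(\mu,v)$ up to $\mu=0$. As $(\mu,v)\to0$,

$$H_B=W^*+o(1)+\frac1\mu\hat A^T\big(\Gamma_\eta+o(1)\big)\hat A,\qquad\Gamma_\eta=(1-\eta)\hat\lambda^*\hat\lambda^{*T}+\eta\hat m\operatorname{diag}(\hat\lambda^*)^2\succ0.$$

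Testing on null$(\hat A)$ gives $\limsup\xi_n\le\nu$. Finsler's lemma, applied to $W^*-\nu'I$ for each $\nu'<\nu$, gives $\liminf\xi_n\ge\nu$. In particular, $\phi_\eta$ is regular.

Expanding the Lagrangian of the tilted problem about $x(0,v)$, and using $x(\mu,v)-x(0,v)=O(\mu)$, gives $\pi/\mu\to\sum_js_j=1$. Consequently

$$\lim_{r\to0}\ \limsup_{\mu\to0}\ \epsilon(\mu)K(\mu)=\frac{\|\hat A(x^*)^T\Gamma_\eta\hat A(x^*)\|}{\nu}.$$

This tends to $\gamma^*$ as $\eta\to0$. When $\hat m=1$ it equals $\gamma^*$ for $\eta=1$. With one active constraint, then, no regular barrier has a better asymptotic trade-off than the logarithm.

**Example 2. Exceptional points occur.** Take $f=x_1^2+x_2$ and $c=x_2$, which satisfy the standard conditions at $x^*=0$. The barrier

$$\phi=-\ln x_2+(x_1^2+x_2^4)^{1/2}$$

is convex, and $H_B$ is positive definite everywhere, so $\phi$ is regular. On the axis $x_1=0$,

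$$H_B=\operatorname{diag}\big(2+\mu/x_2^2,\ \ 2\mu+\mu/x_2^2\big).$$

The trajectory $x(\mu,0)$ lies on this axis with $x_2/\mu\to1$, and along it $\operatorname{cond}H_B\to1$. The same limit holds for fixed $\mu$ as $x_2\to0$. Thus Theorems 3.1, 3.3 and 3.4 cannot be strengthened to hold at every point.

**Example 3. The square root in the subspace estimates is optimal.** Take $f=x_2$ and $c=x_2-x_1^2$, with $a=\nabla c$. The standard conditions hold at $x^*=0$. Let $\psi$ be smooth, supported in $(\frac12,2)$, and such that $\psi(s)=s$ on $[\frac34,\frac32]$. Define

$$\phi=-\ln c+\eta\sum_{i\in\mathbb Z}\psi(4^ic)\sin(2^ix_1).$$

The function $-\ln c$ is a self-concordant barrier with local norm $\|h\|_x^2=(a^Th/c)^2+2h_1^2/c$. The terms of the sum have disjoint supports. On the $i$th support, the derivatives of $4^ic$ and $2^ix_1$ of order $l=1,2,3$ in the direction $h$ are at most $2\|h\|_x^l$ in magnitude. By the chain rule, those of the sum are $O(\|h\|_x^l)$. For small $\eta>0$, therefore, $2\phi$ is a self-concordant barrier, and $\phi$ is regular.

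Let $\mu=4^{-i}$ and $t=x_1/\sqrt\mu$. Where $\frac34\le c/\mu\le\frac32$, we have $B=x_2-\mu\ln c+\eta c\sin t$, and $g_B=v$ becomes

$$c=\frac{\mu}{1+\eta\sin t-v_2},\qquad v_1=2x_1(1-v_2)+\frac{\eta c\cos t}{\sqrt\mu}.$$

For small $r$ and $\mu$, the intermediate value theorem gives a solution for each $v\in V$. By convexity it is $x(\mu,v)$, so $\bar\theta=\Theta(\mu)$. At these points,

$$H_B=\frac\mu{c^2}aa^T+\frac{\eta\cos t}{\sqrt\mu}(ae_1^T+e_1a^T)+O(1)\,e_1e_1^T.$$

Testing on a vector orthogonal to $a$ gives $\xi_2=O(1)$. If $z$ is a unit eigenvector for $\xi_2$, the second row of $H_Bz=\xi_2z$ gives

$$a^Tz=-\eta c^2\mu^{-3/2}z_1\cos t+O(\mu).$$

Hence $|z_1|\ge\frac12$ for small $\mu$, and $\|Y^T\tilde Z\|=\Theta(\sqrt\mu)$ wherever $|\cos t|\ge\frac12$. This includes the point $(0,\mu)$, so the exponent in (3.2) cannot be improved.

For the mean, note that $p_1\,dv\ge M_{11}\,dv=dx_1\,dv_2$ and $J\le C$. For small $\mu$, the pairs with $|x_1|\le r/8$ and $|v_2|\le r/4$ correspond to tilts with $\|v\|\le r/2$, where $\chi$ is bounded below. A fixed proportion of these pairs have $|\cos t|\ge\frac12$. So $\mathrm E\,\|Y^T\tilde Z\|^2\ge\kappa\bar\theta$ along this sequence of $\mu$, matching (3.9).

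**Example 4. Sharp minimizers must be excluded.** Suppose that $x^*$ is sharp and that some $p$ has $a_j(x^*)^Tp>0$ for all $j\in\mathcal A$. Use the logarithmic barrier, and let $x\to x^*$, $\mu\to0$ and $v=g_B\to0$. Put $\delta=\|x-x^*\|$.

Multiplying $g-v=\sum_j(\mu/c_j)a_j$ by $p$ shows that the ratios $\mu/c_j$ are bounded. Multiplying it by $x-x^*$ and using sharpness gives $\kappa\delta\le\hat m\mu+o(\delta)$. Thus every active constraint is $\Theta(\mu)$.

If $\hat A(x^*)h=0$ with $h\ne0$, choose the sign of $h$ so that $g^{*T}h\le0$. The feasible direction $h+sp$, with $s>0$ small, then contradicts sharpness. So $\hat A(x^*)$ has full column rank, every eigenvalue of $H_B$ is $\Theta(1/\mu)$, and the condition number stays bounded.

The two cases left out by (W) thus generalize Wright's two exceptions: $g^*=0$ replaces $\hat m=0$, and sharpness replaces $\hat m=n$.
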